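# Limits of Guaranteed Cost Tracking with a Common Consensus Gain: A Dichotomy for Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the linear matrix inequality (LMI) condition of Cheng, Ugrinovskii and Wen for leader-follower tracking can be improved. The agents have identical linear dynamics, share one static consensus gain, and are subject to nonidentical uncertain coupling bounded by integral quadratic constraints (IQCs). The tracking margin is the supremum of the coupling strengths at which some gain guarantees a finite cost. For leader-rooted communication graphs with $N\ge3$ followers, there are exactly two cases.

If all followers observe the leader and the same set of followers, with the same weights, then the LMIs determine the margin within a factor $2d\sqrt{\min(n,N)}$. Here $n$ is the order of an agent and $d$ bounds the degrees of the coupling graph. The square root cannot be improved.

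On every other such graph, the margin can be infinite while the LMIs fail at a finite coupling strength. Moreover, for multi-input agents on each such fixed graph, approximating the margin within any polynomial factor is strongly NP-hard. This holds with stable agents, two coupling edges and no constraint on the gain.

## 1 Introduction

Consensus protocols with a common gain are attractive because one matrix, of the size of a single agent, controls a whole network. For continuous-time agents without physical interaction, this matrix is easy to find. If the agents are stabilizable and the leader's information reaches every follower, a scaled Riccati gain achieves tracking [1].

Cheng, Ugrinovskii and Wen [2] studied agents that also interact physically. In their model the coupling graph and the communication graph are unrelated directed graphs, and each coupling edge has its own IQC. They proposed $N$ LMIs with a common matrix variable as a condition for guaranteed cost tracking. Related conditions, for undirected graphs and a physically coupled leader, are given in [3]. None of these conditions is claimed to be necessary. When they fail, one does not know whether a protocol exists, or whether a better tractable condition would find it.

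The closest lower bounds concern other static feedback problems. Blondel and Tsitsiklis [4] proved NP-hardness of stabilization with bounded gains, of simultaneous output feedback stabilization, and of decentralized output feedback with identical controllers. Unconstrained static output feedback stabilization was recently shown to be NP-hard [5, 6, 7]. These results do not settle the problem of [2]. There the gain is unconstrained and acts on full relative states, and nominal stabilization is easy.

The main contribution of this paper is a classification of all leader-rooted communication graphs with at least three followers. We call a graph a *broadcast graph* if all followers use the same sources with the same weights.

- On broadcast graphs, no protocol with a common static gain tolerates more than $2d\sqrt{\min(n,N)}$ times the coupling allowed by the LMIs of [2]. The square root is attained up to a constant (Theorem 1).
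- On every other graph, the ratio can be infinite, even for single-input agents (Theorem 2).
- On each of these other graphs, no polynomial-time condition for multi-input agents comes within a polynomial factor of the margin, unless P = NP (Theorem 3).

The negative results apply to the three-follower directed path used in the example of [2].

The reduction borrows from [4] the idea of encoding Boolean choices in a bounded gain. As in [5, 7], different constraints occupy different frequency bands, and the plant itself is made to bound the gain. The new ingredient is a nonconstant rational function $r$, which every non-broadcast graph supplies. Two coupling edges together measure $r(H)$, where $H$ is the loop transfer matrix of one agent. Since $r(\infty)=1$, this measurement can be used to forbid high gain.

Section 2 formulates the problem. Section 3 compares the LMIs with the true margin, and Section 4 proves the complexity bound. Section 5 gives a third-order example, and Section 6 concludes.

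## 2 Problem Formulation and Preliminaries

A prime denotes transposition, $\mathrm i=\sqrt{-1}$, and $\mathbf 1$ is a vector of ones. We write $[X;Y]$ for $X$ stacked above $Y$.

### 2.1 Graph theory

There are $N\ge2$ followers and a leader labelled $0$. The coupling graph $\mathcal G_1$ is a simple directed graph on the followers. Its edge $(i,j)$ means that $j$ acts on $i$, and $S_i$ is the set of such $j$.

The communication graph $\mathcal G_2$ has rational weights $a_{ij}\ge0$, $i\neq j$, and rational pinning gains $g_i\ge0$. Follower $i$ observes follower $j$ if $a_{ij}>0$, and observes the leader if $g_i>0$. In [2] these numbers are $0$ or $1$. Let $\mathcal L_2$ be the Laplacian of $\mathcal G_2$, and put $M=\mathcal L_2+\operatorname{diag}\{g_i\}$.

**Assumption 1.** The leader's information reaches every follower along a directed path.

Under this standing assumption, $M$ is a nonsingular M-matrix. Hence its eigenvalues have positive real parts, and the entries $\vartheta_i$ of $M^{-1}\mathbf 1$ are positive.

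**Definition 1.** $\mathcal G_2$ is a *broadcast graph* if $g_i=g$ for all $i$ and $a_{ij}=a_j$ for all $i\ne j$. Equivalently,
$$
M=\lambda I-\mathbf 1a',\qquad \lambda=g+\sum_j a_j. \tag{1}
$$

Two examples are the star, in which all followers observe only the leader, and the complete graph with all nodes pinned.

### 2.2 Problem Formulation

Following [2], consider
$$
\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+B_1u_i+B_2\sum_{j\in S_i}\varphi_{ij}(x_j-x_i),
$$
where $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^p$. We introduce a parameter $\rho>0$ for the strength of the coupling.

**Assumption 2.** Each $\varphi_{ij}$ is a causal linear operator on $L_{2e}$ such that
$$
\int_0^T\|\varphi_{ij}y\|^2dt\le\rho^2\int_0^T\|C_{ij}y\|^2dt\qquad\text{for all } y \text{ and all } T>0. \tag{2}
$$

The class of such couplings is denoted by $\Xi_\rho$. In [2], inequality (2) is imposed only along a sequence of times tending to infinity. For causal operators the two requirements are equivalent, by truncation of $y$.

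Let $e_i=x_0-x_i$. The protocol is
$$
u_i=-K\Big\{\sum_{j\ne i}a_{ij}(x_j-x_i)+g_i(x_0-x_i)\Big\}.
$$
Thus $u=-(M\otimes K)e$, and
$$
\dot e=\mathcal A_Ke+(I\otimes B_2)w,\qquad \mathcal A_K=I\otimes A+M\otimes B_1K,\qquad w_i=-\sum_{j\in S_i}\varphi_{ij}(e_i-e_j). \tag{3}
$$
The usual contraction argument gives a unique solution on $[0,\infty)$. For given $Q>0$ and $R>0$, the cost is
$$
\mathcal J(u)=\sum_{i=1}^N\int_0^\infty(e_i'Qe_i+u_i'Ru_i)\,dt .
$$

**Problem 1 (at level $\rho$).** Find $K$ such that $\sup_{\Xi_\rho}\mathcal J(u)<\infty$ for every initial condition.

The *tracking margin* $\rho^*$ is the supremum of the levels at which Problem 1 is solvable.

In Riccati form, the LMIs of [2] ask for $Y>0$ and $\nu_{ij},\mu_{ij}>0$ such that, for all $i$,
$$
AY+YA'-\kappa\vartheta_iB_1R^{-1}B_1'+\vartheta_i\alpha_iB_2B_2'+Y\big(\vartheta_iQ+\rho^2\vartheta_i^{-1}W_i\big)Y<0, \tag{4}
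$$
where
$$
\alpha_i=\sum_{j\in S_i}\Big(\frac1{\nu_{ij}}+\frac1{\mu_{ij}}\Big),\qquad W_i=\sum_{j\in S_i}\nu_{ij}C_{ij}'C_{ij}+\sum_{j:\,i\in S_j}\mu_{ji}C_{ji}'C_{ji},
$$
and $\kappa>0$ depends only on $\mathcal G_2$. Let $\rho_{\rm LMI}$ be the supremum of the levels at which (4) is feasible. Each of the two suprema is taken to be zero if its set is empty.

**Remark 1.** We do not rely on Theorem 1 of [2]. Its proof defines $\kappa$ through the largest eigenvalue of a symmetrized form of $M$, although the sign of the consensus term calls for the smallest. The results below hold for every $\kappa>0$. $\square$

We record one consequence of (4). Take $K_0=-tR^{-1}B_1'Y^{-1}$ with $2t\ge\kappa\max_i\vartheta_i$, and put $A_0=A+B_1K_0$ and $b_{ij}=\vartheta_i/\nu_{ij}$. Dropping nonnegative terms gives, for every coupling edge,
$$
A_0Y+YA_0'+b_{ij}B_2B_2'+\rho^2b_{ij}^{-1}YC_{ij}'C_{ij}Y<0. \tag{5}
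$$

We will also use the filters $f_\omega(s)=2\epsilon s/(s^2+2\epsilon s+\omega^2)$, with $\epsilon,\omega>0$. For $t\ge0$ they satisfy
$$
f_\omega(\mathrm i\omega)=1,\qquad |f_\omega(\mathrm it)|\le1,\qquad |t-\omega|\,|f_\omega(\mathrm it)|\le2\epsilon. \tag{6}
$$

## 3 The Main Results

We begin with three lemmas. Let $T_{ij}$ be the transfer matrix from $w_i$ to $C_{ij}(e_i-e_j)$ in (3), with $w$ regarded as an input.

Two distinct coupling edges form a *triangular pair* in either of the following cases:

- they are $(i,j)$ and $(i,k)$;
- they are $(i,k)$ and $(j,k)$, and no follower observes $j$.

We label the edges of a pair by $-$ and $+$, and write $C_\pm$, $T_\pm$ and so on.

**Lemma 1.**

(a) If $K$ solves Problem 1 at level $\rho$, then $\mathcal A_K$ is Hurwitz and $\rho\|T_{ij}\|_\infty\le1$ for every coupling edge.

(b) Suppose that the edges of $\mathcal G_1$ form a triangular pair, that $\mathcal A_K$ is Hurwitz, and that $\rho(\|T_-\|_\infty+\|T_+\|_\infty)<1$. Then $K$ solves Problem 1 at level $\rho$.

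*Proof:* (a) Taking all couplings to be zero shows that $\mathcal A_K$ is Hurwitz. Write $T_{ij}=\mathcal C(sI-\mathcal A_K)^{-1}\mathcal B$, and suppose that $\rho\|T_{ij}\|_\infty>1$.

The construction in the small gain theorem [8, Ch. 9] gives a stable real rational $\Delta$, with $\|\Delta\|_\infty\le\rho$, such that $I+T_{ij}\Delta$ is singular at a finite point $\mathrm i\omega$. Take $\varphi_{ij}=\Delta C_{ij}$ and set the other couplings to zero. The Laplace transform of $e$ is
$$
(sI-\mathcal A_K+\mathcal B\Delta(s)\mathcal C)^{-1}e(0).
$$
The inverse has a pole at $\mathrm i\omega$. Hence $e\notin L_2$ for some $e(0)$, a contradiction.

(b) Let $\|\cdot\|_T$ be the norm of $L_2[0,T]$. For a pair of the first kind only $w_i$ is nonzero, and
$$
\|w_i\|_T\le\rho(\|T_-\|_\infty+\|T_+\|_\infty)\|w_i\|_T+c\|e(0)\|,
$$
where $c$ is independent of $T$ and of the coupling.

For a pair of the second kind, $w_j$ affects only $e_j$. The same argument therefore bounds first $w_i$ and then $w_j$. In both cases $w$, $e$ and $u$ are bounded in $L_2$, uniformly over $\Xi_\rho$. $\square$

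Define the scalar rational functions
$$
r_{ij}(h)=\big[(I-hM)^{-1}M\big]_{ii}-\big[(I-hM)^{-1}M\big]_{ji}.
$$
Their poles are reciprocals of eigenvalues of $M$, and so lie in the open right half-plane. Since $(I-hM)^{-1}M=(M^{-1}-hI)^{-1}$,
$$
h\,r_{ij}(h)\to-1\qquad\text{as } h\to\infty. \tag{7}
$$
For a single agent, put
$$
H=K(sI-A)^{-1}B_1,\qquad G=K(sI-A)^{-1}B_2,
$$
$$
\Phi_{ij}=C_{ij}(sI-A)^{-1}B_1,\qquad \Psi_{ij}=-C_{ij}(sI-A)^{-1}B_2 .
$$

**Lemma 2.** Let $A$ be Hurwitz.

(a) If $\mathcal A_K$ is Hurwitz, then $r_{ij}(H(s))$ is defined on the imaginary axis, and there
$$
T_{ij}=\Phi_{ij}\,r_{ij}(H)\,G-\Psi_{ij}. \tag{8}
$$

(b) If $H(s)=\operatorname{diag}\{h_l\}/(1+\tau s)$ with $h_l\le0$ and $\tau>0$, then $\mathcal A_K$ is Hurwitz.

*Proof:* We have
$$
\det(sI-\mathcal A_K)=\det(sI-A)^N\det(I-M\otimes H(s)).
$$
In (b), the last factor vanishes only when $1+\tau s$ equals $h_l$ times an eigenvalue of $M$. This forces $\operatorname{Re}s<0$.

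In (a), the same identity shows that $I-hM$ is invertible at every eigenvalue $h$ of $H(\mathrm i\omega)$. The signal $v=-u$ satisfies $v=(M\otimes H)v+(M\otimes G)w$. If only $w_i$ is nonzero, it follows that $v_i-v_j=r_{ij}(H)Gw_i$. Finally, $C_{ij}(e_i-e_j)=\Phi_{ij}(v_i-v_j)-\Psi_{ij}w_i$. $\square$

**Lemma 3.** If $N\ge3$ and $\mathcal G_2$ is not a broadcast graph, then there is a triangular pair with $r_-\not\equiv r_+$.

*Proof:* If $r_{ij}\not\equiv r_{ik}$ for some distinct $i,j,k$, take the edges $(i,j)$ and $(i,k)$.

Otherwise, the first two Taylor coefficients at $h=0$ give $M_{ji}=M_{ki}$ and $(M^2)_{ji}=(M^2)_{ki}$ for all distinct $i,j,k$. The first identity means that $M=\operatorname{diag}\{\lambda_i\}-\mathbf 1a'$, where $\lambda_i=g_i+\sum_la_l$. The second then reads
$$
a_i(\lambda_j-\lambda_k)=0.
$$

The $\lambda_i$ are not all equal, since the graph is not a broadcast graph. If $a_i\neq0$, all $\lambda_l$ with $l\ne i$ coincide. As $N\geq3$, this can happen for at most one $i$. Hence there are $i,j$ with $\lambda_i\ne\lambda_j$ and $a_j=0$.

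For any third node $k$, the edges $(i,k)$ and $(j,k)$ form a triangular pair, and $r_{ik}(0)=\lambda_i\ne\lambda_j=r_{jk}(0)$. $\square$

The first theorem shows that on broadcast graphs the room for improvement is limited.

**Theorem 1.** Let $\mathcal G_2$ be a broadcast graph, and let all in-degrees and out-degrees of $\mathcal G_1$ be at most $d$, where $d\ge1$. Then
$$
\rho_{\rm LMI}\le\rho^*\le2d\sqrt{\min(n,N)}\;\rho_{\rm LMI}. \tag{9}
$$
If $N$ is a power of two, there is a system with $n=N$ and $d=1$ for which $\rho^*/\rho_{\rm LMI}\ge\sqrt N/3$.

*Proof:* By (1), all $\vartheta_i$ equal $\vartheta=1/g$. Write $A_\lambda=A+\lambda B_1K$ and $A_g=A+gB_1K$. Then $e_i=\bar e+y_i$, where
$$
\dot y_i=A_\lambda y_i+B_2w_i,\qquad \dot{\bar e}=A_g\bar e-B_1K\sum_ja_jy_j, \tag{10}
$$
with $y_i(0)=e_i(0)$ and $\bar e(0)=0$. In particular,
$$
T_{ij}=C_{ij}F,\qquad F=(sI-A_\lambda)^{-1}B_2. \tag{11}
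$$

*The first inequality.* We apply the overbounding argument of [2] to the variables $y_i$. Let (4) hold, and put $P=Y^{-1}$ and $K=-\frac12\kappa\vartheta^2R^{-1}B_1'P$. Since $\lambda\ge g$,
$$
PA_\lambda+A_\lambda'P+\vartheta\alpha_iPB_2B_2'P+\vartheta Q+\rho^2\vartheta^{-1}W_i<0 .
$$
The same inequality holds with $A_g$, which is therefore Hurwitz.

By linearity, $w_i=-\sum_{j\in S_i}(\varphi_{ij}y_i-\varphi_{ij}y_j)$. Hence
$$
2y_i'PB_2w_i\le\vartheta\alpha_i\|B_2'Py_i\|^2+\vartheta^{-1}\sum_{j\in S_i}\big(\nu_{ij}\|\varphi_{ij}y_i\|^2+\mu_{ij}\|\varphi_{ij}y_j\|^2\big).
$$
Integrating the derivative of $\sum_iy_i'Py_i$ and using (2), we obtain
$$
\vartheta\sum_i\int_0^\infty y_i'Qy_i\,dt\le\sum_ie_i(0)'Pe_i(0).
$$
By (10), $\bar e$ is also uniformly bounded in $L_2$. Thus $K$ solves Problem 1.

*The second inequality.* Let $K$ solve Problem 1 at level $\rho$. Since $\lambda$ is an eigenvalue of $M$, the matrix $A_\lambda$ is Hurwitz. Let $W_i^0$ be $W_i$ with all multipliers equal to one. Lemma 1(a) and (11) give
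$$
\|(W_i^0)^{1/2}F\|_\infty^2\le2d/\rho^2.
$$

Put $\bar n=\min(n,N)$. We claim that some convex combination $\bar W$ of the $W_i^0$ satisfies $W_i^0\le\bar n\bar W$ for all $i$. If $\bar n=N$, take the average. Otherwise we use the determinant argument of John and of Kiefer and Wolfowitz [9]. On the range of $\sum_iW_i^0$, let $\bar W$ maximize the determinant among convex combinations. Differentiating towards $W_i^0$ gives $\operatorname{tr}(\bar W^{-1}W_i^0)\le n$, which proves the claim.

Let $\rho_1<\rho/(2d\sqrt{\bar n})$. Then $2d\rho_1^2\bar n\|\bar W^{1/2}F\|_\infty^2<1$, so the strict bounded real lemma gives $Y>0$ with
$$
A_\lambda Y+YA_\lambda'+2dB_2B_2'+\rho_1^2\bar nY\bar WY<0. \tag{12}
$$
Substitute $tY$, $\nu_{ij}=\mu_{ij}=\vartheta/t$ and $\rho_1$ into the left side of (4), and divide by $t$. The result is
$$
AY+YA'-\frac{\kappa\vartheta}tB_1R^{-1}B_1'+2|S_i|B_2B_2'+t\vartheta YQY+\rho_1^2YW_i^0Y .
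$$
Completion of squares gives
$$
-\frac{\kappa\vartheta}tB_1R^{-1}B_1'\le\lambda(B_1KY+YK'B_1')+\frac{t\lambda^2}{\kappa\vartheta}YK'RKY .
$$
Hence (12) implies (4) at level $\rho_1$ for small $t>0$.

*Sharpness.* Let $N=2\ell$, and let $\chi_1,\dots,\chi_\ell\in\{\pm1\}^\ell$ be the columns of a Hadamard matrix. Take $B_1=0$ and a scalar coupling input. Let $(A,B_2)$ realize the filters $f_1,\dots,f_\ell$, so that $n=2\ell$. On the disjoint edges $(2l-1,2l)$, choose rows $C_l$ with
$$
C_l(sI-A)^{-1}B_2=\sum_k(\chi_l)_kf_k(s).
$$
By (6), these functions have norm at most $1+4\epsilon\ell$. The $\ell$ uncertain loops do not interact, so the small gain argument gives $\rho^*\ge1/(1+4\epsilon\ell)$.

If (4) holds, then (5) gives numbers $b_l>0$ such that, with $P=Y^{-1}$,
$$
W:=-PA-A'P\ge b_lPB_2B_2'P+\rho^2b_l^{-1}C_l'C_l .
$$
Put $b=\max_lb_l$, $v_k=(\mathrm ikI-A)^{-1}B_2$ and $z_k=B_2'Pv_k$. Then
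$$
b|z_k|^2\le v_k^*Wv_k=2\operatorname{Re}z_k,
$$
so $v_k^*Wv_k\le4/b$. Let $X=[v_1\ \cdots\ v_\ell]$. Computing the trace in the orthonormal basis $\chi_l/\sqrt\ell$ gives
$$
\frac{4\ell}b\ge\operatorname{tr}X^*WX\ge\frac{\rho^2}{b\ell}\sum_l|C_lX\chi_l|^2 .
$$
As $\epsilon\to0$, we have $C_lX\to\chi_l'$, so the last sum tends to $\ell^3$. Thus $\rho_{\rm LMI}\le(2+o(1))/\sqrt\ell$. The ratio $\rho^*/\rho_{\rm LMI}$ is therefore at least $\sqrt{N/8}-o(1)$, which exceeds $\sqrt N/3$ for small $\epsilon$. $\square$

No bound like (9) holds on any other graph with three or more followers.

**Theorem 2.** Let $N\ge3$, and let $\mathcal G_2$ not be a broadcast graph. There is a system with stable single-input agents and two coupling edges such that one gain solves Problem 1 at every level, while $\rho_{\rm LMI}<\infty$. The same system has a finite margin on every broadcast graph.

*Proof:* Take the pair from Lemma 3, and choose $h<0$ with $r_-(h)\ne r_+(h)$. The functions
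$$
\Psi_\pm(s)=(s+1)^{-2}\,r_\pm\big(h/(s+1)\big)
$$
are stable, strictly proper and different.

Let the agent $\dot x=Ax+B_1u+B_2w$ have the states $\xi=u/(s+1)$ and $\eta=w/(s+1)$, together with those of stable realizations of $\Psi_\pm w$. Put
$$
C_\pm x=\xi-\Psi_\pm w,\qquad Kx=h\xi+\eta .
$$
By Lemma 2, $\mathcal A_K$ is Hurwitz and $T_\pm=0$. Lemma 1(b) therefore applies at every level.

On the other hand, the control input does not affect $(C_--C_+)x$. For every $K_0$, the matrix $F=(sI-A-B_1K_0)^{-1}B_2$ satisfies $(C_--C_+)F=\Psi_+-\Psi_-$. By (5) and the bounded real lemma, feasibility of (4) gives a single $K_0$ with $\rho\|C_\pm F\|_\infty<1$. Hence
$$
\rho_{\rm LMI}\le2/\|\Psi_+-\Psi_-\|_\infty. \tag{13}
$$
On a broadcast graph, Lemma 1(a) and (11) give the same bound for $\rho^*$. $\square$

## 4 The Computational Lower Bound

Theorem 2 leaves open whether some other tractable condition does better than (4). This section shows that, unless P = NP, every polynomial-time sufficient condition loses more than any polynomial factor.

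We reduce from positive one-in-three satisfiability, which is NP-complete [10]. An instance is a zero-one matrix $\Omega$ with $q\ge3$ columns and distinct rows, each containing three ones. It is *satisfiable* if $\Omega\sigma=-\mathbf 1$ for some $\sigma\in\{\pm1\}^q$.

Throughout this section, $\mathcal G_2$ is a fixed non-broadcast graph with $N\ge3$, and $\mathcal G_1$ consists of the pair from Lemma 3. A *constant* is a positive number that depends only on $\mathcal G_2$. We take $Q=I$ and $R=I$.

### 4.1 Construction of the agents

Let $r=r_+/r_-$. By (7), $r(\infty)=1$, and so $r$ is not constant. Fix a compact interval $\mathcal I\subset(-\infty,0)$, with distinct rational endpoints, on which $r_-$, $r_+$, $r-1$ and $dr/dh$ do not vanish.

Put $p=2q$. Let $h_1,\dots,h_p$ be equally spaced points spanning the middle third of $\mathcal I$, and put
$$
X_0=\operatorname{diag}\{r(h_1),\dots,r(h_p)\}.
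$$
These entries are bounded, and bounded away from $0$ and $1$, by constants. Any two of them differ by at least a constant times $1/p$.

Let $\delta$ be the reciprocal of a large integer, and let $\Lambda=\operatorname{diag}\{1,\dots,q\}$. The table defines seven linear *tests* on a pair of $p\times m_k$ matrices $U,V$.

| $k$ | $m_k$ | Condition on $U$ | Condition on $V$ |
|---|---|---|---|
| 1 | $p$ | $U=I$ | none |
| 2 | $q$ | $U=[I;0]$ | $[0\ \ I]V=0$ |
| 3 | $q$ | $U=[0;I]$ | $[I\ \ 0]V=0$ |
| 4 | $q$ | $U=[I;I]$ | $[I\ \ I]V=2I$ |
| 5 | $q$ | $U=[I;\Lambda]$ | $[\Lambda\ \ I]V=2\Lambda$ |
| 6 | $1$ | $U=[\mathbf 1;0]$ | $[\Omega\ \ 0]V=(3-\delta)\mathbf 1$ |
| 7 | $1$ | $[I\ \ I]U=2\cdot\mathbf 1$ | $V=(1-\delta^2)\mathbf 1$ |

The tests are chosen so that pairs of the form $(U,ZU)$, with one common matrix $Z$, can pass all seven exactly when $\Omega$ is satisfiable.

Write test $k$ as $E_k^-U=D_k^-$ and $E_k^+V=D_k^+$, adding zero rows so that all $E_k^\pm$ have the same size. The real matrix polynomials
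$$
E^\pm(s)=\sum_{k=1}^7E_k^\pm\prod_{1\le l\le7,\ l\ne k}\frac{s^2+l^2}{l^2-k^2}
$$
have degree at most $12$ and satisfy $E^\pm(\mathrm ik)=E_k^\pm$.

Seven low frequencies will carry the tests, and eight high frequencies will bound the gain. Put
$$
\omega_k=k,\qquad\beta_k=\delta^{-3},\qquad\hat D_k^\pm=[0;D_k^\pm]\qquad(1\le k\le7),
$$
$$
\omega_k=(k-7)\delta^{-3},\qquad\beta_k=\delta^{-4}\omega_k^{-14},\qquad\hat D_k^\pm=[\delta^3\omega_k^{14}I_p;0],\qquad m_k=p\qquad(8\le k\le15).
$$
Let $\epsilon=\delta^{59}$ and $\zeta(s)=1+\delta^4s$.

The agent has control input $\xi_0=u\in\mathbb R^p$ and coupling input $w=[w^1;\dots;w^{15}]$, where $w^k\in\mathbb R^{m_k}$. Its equations are
$$
\delta^4\dot\xi_k=-\xi_k+\xi_{k-1},\qquad\ddot\eta_k+2\epsilon\dot\eta_k+\omega_k^2\eta_k=2\epsilon\beta_kw^k,\qquad k=1,\dots,15 .
$$
Thus $A$ is Hurwitz and $n=74q+4$. Also $\xi_k=\zeta^{-k}u$ and $\dot\eta_k=\beta_kf_{\omega_k}w^k$.

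The transfer matrices from $u$ to linear functions of the state are exactly $\zeta^{-15}$ times the real matrix polynomials of degree at most $14$. We can therefore choose $C_\pm$ so that
$$
\Phi_-=\zeta^{-15}\begin{bmatrix}-\delta^3s^{14}I_p\\E^-(s)\end{bmatrix},\qquad
\Phi_+=\zeta^{-15}\begin{bmatrix}-\delta^3s^{14}I_p\\E^+(s)\end{bmatrix}X_0^{-1},
$$
$$
\Psi_\pm=\big[\beta_1f_{\omega_1}\hat D_1^\pm\ \ \cdots\ \ \beta_{15}f_{\omega_{15}}\hat D_{15}^\pm\big].
$$
The coefficients of the $\xi_k$ in $C_\pm x$ are found by substituting $s=\delta^{-4}(\zeta-1)$. All entries of $A,B_1,B_2,C_\pm$ are ratios of integers bounded by a fixed polynomial in $q$ and $1/\delta$. They can be computed in time polynomial in $q$ and $\log(1/\delta)$.

Let $K$ be any gain for which $\mathcal A_K$ is Hurwitz. Put $H_k=H(\mathrm i\omega_k)$. Let $G_k$ be the $k$th block column of $G(\mathrm i\omega_k)$, divided by $\beta_k\zeta(\mathrm i\omega_k)^{15}$. Define
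$$
U_k=r_-(H_k)G_k,\qquad V_k=X_0^{-1}r_+(H_k)G_k. \tag{14}
$$
By (8), the $k$th block column of $T_-(\mathrm i\omega_k)$ is
$$
\begin{bmatrix}k^{14}U_k\\ \delta^{-3}(E_k^-U_k-D_k^-)\end{bmatrix}\quad(k\le7),\qquad\qquad
\begin{bmatrix}\delta^{-1}(U_k-I)\\ \beta_kE^-(\mathrm i\omega_k)U_k\end{bmatrix}\quad(k\ge8). \tag{15}
$$
The same formulas hold for $T_+$, with $V_k,E^+,D^+$ in place of $U_k,E^-,D^-$.

### 4.2 Analysis of the construction

**Lemma 4.** There is an integer constant $c_1$ with the following property. If $\Omega$ is satisfiable and $\delta\le q^{-c_1}$, then some $K$ makes $\mathcal A_K$ Hurwitz and gives $\|T_-\|_\infty+\|T_+\|_\infty\le q^{c_1}$.

*Proof:* In this proof, $O(t)$ denotes a quantity of norm at most $q^ct$ for some constant $c$.

Let $\Omega\sigma=-\mathbf 1$, and let $Z$ be the diagonal matrix with diagonal $[\mathbf 1+\delta\sigma;\mathbf 1-\delta\sigma]$. For $k\le6$, let $\bar U_k$ be the matrix prescribed in the table. Put $\bar U_7=[\mathbf 1-\delta\sigma;\mathbf 1+\delta\sigma]$, and $\bar U_k=I$ for $k\ge8$. Direct substitution shows that $(\bar U_k,Z\bar U_k)$ passes test $k$ for every $k\le7$.

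The function $r$ is strictly monotone on $\mathcal I$. For small $\delta$, there is therefore a diagonal matrix $\hat H$, with diagonal entries in $\mathcal I$, such that $r(\hat H)=X_0Z$. Define
$$
Kx=\hat H\xi_1+r_-(\hat H)^{-1}\sum_{k=1}^{15}\bar U_k\dot\eta_k .
$$
Then $H=\hat H/\zeta$, and $\mathcal A_K$ is Hurwitz by Lemma 2(b).

On the imaginary axis, the diagonal entries of $H$ stay in a fixed compact subset of the closed left half-plane, where $r_\pm$ have no poles. So $r_\pm(H)=O(1)$, and their derivatives along the axis are $O(\delta^4)$. Comparison with $s=0$ in (14) gives
$$
U_k=\bar U_k+O(\delta^4\omega_k),\qquad V_k=Z\bar U_k+O(\delta^4\omega_k).
$$
The errors are $O(\delta^4)$ for $k\le7$ and $O(\delta)$ for $k\ge8$. Moreover $Z=I+O(\delta)$, and $\beta_kE^\pm(\mathrm i\omega_k)=O(\delta^2)$ for $k\ge8$. Hence all blocks (15) are $O(1)$, for both edges.

It remains to treat the other frequencies. The $k$th block column of $T_\pm$ is $f_{\omega_k}\Theta_k^\pm$, where
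$$
\Theta_k^\pm=\beta_k\big(\Phi_\pm\,r_\pm(H)\,r_-(\hat H)^{-1}\bar U_k-\hat D_k^\pm\big).
$$
We have shown that $\Theta_k^\pm(\mathrm i\omega_k)=O(1)$.

On the imaginary axis, $|\zeta|\ge1$ and $|s|\le\delta^{-4}|\zeta|$. Thus $\Phi_\pm$ and their derivatives are $O(\delta^{-56})$ there. Since $\beta_k\le\delta^{-3}$, the derivative of $\Theta_k^\pm$ is $O(\delta^{-59})$. By (6), for every $t\ge0$,
$$
\|f_{\omega_k}(\mathrm it)\Theta_k^\pm(\mathrm it)\|\le\|\Theta_k^\pm(\mathrm i\omega_k)\|+2\epsilon\,O(\delta^{-59})=O(1).
$$
Summing over the fifteen block columns completes the proof. $\square$

The converse must cover all real gains, however large.

**Lemma 5.** There is an integer constant $c_2$ with the following property. Let $\gamma\ge q$ and $\delta\le\gamma^{-c_2}$. If some $K$ makes $\mathcal A_K$ Hurwitz and gives $\|T_\pm\|_\infty\le\gamma$ for both edges, then $\Omega$ is satisfiable.

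*Proof:* Now $O(t)$ denotes a quantity of norm at most $\gamma^ct$ for some constant $c$. The proof uses finitely many such estimates, and $c_2$ is chosen after them. By (15),
$$
U_k=I+O(\delta),\qquad V_k=I+O(\delta)\qquad(k\ge8), \tag{16}
$$
$$
U_k,V_k=O(1),\quad\text{and }(U_k,V_k)\text{ passes test }k\text{ up to }O(\delta^3)\qquad(k\le7). \tag{17}
$$

Write $r=\pi_+/\pi_-$ with coprime polynomials, and fix polynomials $\tau_\pm$ with $\tau_-\pi_-+\tau_+\pi_+=1$. Put
$$
P_k=\tau_-(H_k)U_k+\tau_+(H_k)X_0V_k .
$$
By (14), $\pi_+(H_k)U_k=\pi_-(H_k)X_0V_k$. Consequently
$$
U_k=\pi_-(H_k)P_k,\qquad X_0V_k=\pi_+(H_k)P_k. \tag{18}
$$

*Step 1: $H_k=O(1)$ for $k\ge8$.* By (16) and (18), $\pi_-(H_k)$ is invertible, and
$$
r(H_k)=X_0V_kU_k^{-1}=X_0+O(\delta).
$$
For large $c_2$, the Gershgorin discs of this matrix are disjoint. It thus has $p$ simple eigenvalues, of the form $r(h_l)+O(\delta)$.

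A unit eigenvector $v$ for the $l$th eigenvalue satisfies $(X_0-r(h_l)I)v=O(\delta)$. Since the entries of $X_0$ are separated, all coordinates of $v$ except the $l$th are $O(\delta)$. After a choice of phases, the matrix of eigenvectors is $I+O(\delta)$.

The matrix $H_k$ commutes with $r(H_k)$, so it is diagonal in the same basis. If $h$ is one of its eigenvalues, then $r(h)=r(h_l)+O(\delta)$ for some $l$. Hence $|r(h)-1|$ is at least a constant. Because $r(\infty)=1$, it follows that $|h|$ is at most a constant. Thus $H_k=O(1)$.

*Step 2: $H$ is almost constant at the low frequencies.* The function $\Pi=\zeta^{15}H$ is a real matrix polynomial of degree at most $14$. By Step 1 and complex conjugation, the polynomial $t\mapsto\Pi(\mathrm i\delta^{-3}t)$ is $O(1)$ at the sixteen points $t=\pm1,\dots,\pm8$. By Lagrange interpolation, its coefficients are $O(1)$. Evaluation at $t=k\delta^3$ gives
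$$
H_1=O(1),\qquad H_k=H_1+O(\delta^3)\qquad(k\le7). \tag{19}
$$

*Step 3: one matrix serves all seven tests.* By (17) and (19), $P_k=O(1)$ for $k\le7$. Test 1 gives $U_1=I+O(\delta^3)$. Hence $\pi_-(H_1)^{-1}=P_1U_1^{-1}=O(1)$, and
$$
Z:=X_0^{-1}\pi_+(H_1)\pi_-(H_1)^{-1}=O(1).
$$
Write $\approx$ for equality up to $O(\delta^3)$. For $k\le7$, equations (18) and (19) give
$$
V_k\approx X_0^{-1}\pi_+(H_1)P_k=Z\pi_-(H_1)P_k\approx ZU_k .
$$

*Step 4: decoding.* Partition $Z$ into $q\times q$ blocks. Tests 2 and 3 give $Z_{21}\approx0$ and $Z_{12}\approx0$. Test 4 gives $Z_{22}\approx2I-Z_{11}$. Test 5 then gives $\Lambda Z_{11}\approx Z_{11}\Lambda$. Therefore $Z_{11}\approx\operatorname{diag}\{z_l\}$ for some $z\in\mathbb C^q$.

Let $t_1,\dots,t_q$ be the first $q$ entries of $U_7$. Test 7 gives
$$
z_lt_l\approx1-\delta^2,\qquad(2-z_l)(2-t_l)\approx1-\delta^2 .
$$
Subtraction gives $t_l\approx2-z_l$, and hence
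$$
(z_l-1-\delta)(z_l-1+\delta)\approx0 .
$$
One of these two factors has modulus at least $\delta$. So $z_l=1+\delta\sigma_l+O(\delta^2)$ for some $\sigma_l\in\{\pm1\}$.

Finally, test 6 gives $\Omega z\approx(3-\delta)\mathbf 1$, and therefore $\Omega\sigma+\mathbf 1=O(\delta)$. This vector has integer entries, so it vanishes when $c_2$ is large. $\square$

**Theorem 3.** Fix any leader-rooted communication graph with $N\ge3$ followers that is not a broadcast graph. Consider systems with rational data, Hurwitz $A$ and two coupling edges, where the dimensions of the agent are part of the input. It is NP-hard to distinguish
$$
\rho^*<1\qquad\text{from}\qquad\rho^*>\Gamma
$$
in each of the following cases:

(a) $\Gamma=n^k$ for any fixed integer $k\ge1$, even when the data are written in unary;

(b) $\Gamma=2^{\ell^{1-\theta}}$ for any fixed $\theta\in(0,1)$, where $\ell$ is the binary length of the data.

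*Proof:* Given $\Omega$ and an integer $\Gamma_0\ge2$, put
$$
\gamma=4\Gamma_0q^{c_1},\qquad\delta=\gamma^{-\max(c_1,c_2)}.
$$
Construct the system of Section 4.1, and multiply $C_\pm$ by $2/\gamma$.

If $\Omega$ is satisfiable, Lemma 4 gives a stabilizing gain with $\|T_-\|_\infty+\|T_+\|_\infty\le1/(2\Gamma_0)$. By Lemma 1(b), $\rho^*\ge2\Gamma_0$.

If $\Omega$ is not satisfiable, Lemma 5 shows that every stabilizing gain has $\max_\pm\|T_\pm\|_\infty>2$. By Lemma 1(a), $\rho^*\le1/2$.

The construction takes time polynomial in $q$ and $\log\Gamma_0$. Its numerators and denominators are bounded by a fixed polynomial in $q\Gamma_0$. For (a), take $\Gamma_0=(74q+4)^k$.

For (b), note that $\ell\le q^c\log_2\Gamma_0$ for a constant $c$. Take $\Gamma_0=2^{q^k}$, where the integer $k$ satisfies $k\ge(k+c)(1-\theta)$. Then $\Gamma_0\ge2^{\ell^{1-\theta}}$. $\square$

**Remark 2.** Theorem 3 also limits algorithms that compute a guaranteed cost, such as the one proposed in [2]. Suppose that a polynomial-time algorithm either reports failure or returns a valid finite cost bound for all initial conditions. Unless P = NP, it must report failure on some systems for which a protocol guarantees a finite cost even under $\Gamma$ times stronger coupling. $\square$

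## 5 Example

Consider the communication graph in the example of [2]. Follower 1 observes the leader, follower 2 observes follower 1, and follower 3 observes follower 2. Thus
$$
M=\begin{bmatrix}1&0&0\\-1&1&0\\0&-1&1\end{bmatrix}.
$$
No follower observes node 3, so the coupling edges $(1,2)$ and $(3,2)$ form a triangular pair. Their rational functions are
$$
r_{12}(h)=\frac{2-h}{(1-h)^2},\qquad r_{32}(h)=\frac1{1-h}.
$$
Take
$$
A=\begin{bmatrix}-1&0&0\\1&-1&0\\0&0&-1\end{bmatrix},\qquad B_1=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad B_2=\begin{bmatrix}1\\0\\0\end{bmatrix},
$$
$$
C_{12}=\begin{bmatrix}0&-2&1\end{bmatrix},\qquad C_{32}=\begin{bmatrix}0&-1&1\end{bmatrix}.
$$

For $K=[1\ \ 0\ \ 0]$ we have $H=0$ and $G=1/(s+1)$. By Lemma 2, $\mathcal A_K$ is Hurwitz and
$$
T_{12}=\frac{r_{12}(0)-2}{(s+1)^2}=0,\qquad T_{32}=\frac{r_{32}(0)-1}{(s+1)^2}=0 .
$$
This gain therefore guarantees a finite cost at every coupling level.

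On the other hand, $\Psi_{12}-\Psi_{32}=(s+1)^{-2}$, and the control input does not affect $(C_{12}-C_{32})x$. The argument leading to (13) gives $\rho_{\rm LMI}\le2$. It also gives $\rho^*\le2$ on every broadcast graph.

In particular, adding all missing communication and pinning links reduces the margin from infinity to at most $2$. Note also that the star, for which $M=I$, has the same eigenvalues as the path. The two cases of the dichotomy therefore cannot be told apart by the spectrum of $M$.

## 6 Conclusions

For leader-rooted networks with at least three followers and a common static gain, the communication graph determines how far the condition of [2] can be improved. On broadcast graphs, the tolerated coupling can grow by at most a factor $2d\sqrt{\min(n,N)}$, and the square root is necessary. On every other graph the possible improvement is unbounded, but no polynomial-time condition captures the margin within a polynomial factor unless P = NP.

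The hardness proof uses two different IQC matrices and a growing number of inputs. It does not cover a fixed number of inputs, node-dependent gains, or dynamic or time-varying protocols.
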